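# Thermodynamics of Sequence Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cells and physical computers often classify a signal while it is arriving, which raises a question: which temporal patterns are thermodynamically expensive to recognize? We answer this question for finite Markov jump processes whose rates are set by the current input letter alone. Each letter is presented for unit time, the label is read from the final state, and the number of states is unrestricted. For every nonconstant labeling computed by a finite automaton, we determine the least worst-case entropy production needed to classify all words of length at most $n$ with error at most $\epsilon\le1/3$. For large $n$ and up to constant factors, exactly five laws occur: $\ln(1/\epsilon)$, $\ln(n/\epsilon)$, $n\ln(1/\epsilon)$, $n\ln(n/\epsilon)$, and $n^2\ln(1/\epsilon)$. We also derive an asymptotically tight bound for arbitrary labelings: a word with $k$ letters whose individual deletion changes the label costs at least $(1-2\epsilon-o(1))k\ln k$. Thus, without an external clock, some elementary patterns cannot be recognized at any fixed dissipation per letter.

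---

*Introduction.—* Much of the information processed by cells and learning machines arrives as a time series. A receptor network that responds to the order and duration of ligand pulses must do so while the signal passes, using its own dynamics as a clock.

The thermodynamic cost of classification has recently been formulated for Markov processes. Hasegawa [1] studied classifiers in which a data point sets time-independent transition rates, and bounded their error using entropy production and dynamical activity. Reference [2] extended this approach to statistical decision problems. Reference [3] bounded the number of tasks that one device can solve, and Ref. [4] related entropy production to the error in tracking a varying input. The worst-case bounds of Ref. [1] compare two data points with different labels, so they do not distinguish simple labelings from complicated ones.

Another line of work concerns finite automata. Chu and Spinney [5] analyzed an externally clocked implementation whose work per step is logarithmic in the inverse error. Ouldridge and Wolpert [6] divided regular languages into two classes, according to whether a deterministic, local, and periodic implementation can avoid entropy production (see also Refs. [7,8]). These studies take the logical updates of an automaton as given. They leave open how little an arbitrary noisy machine can dissipate when only its final answer must be right.

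Here, we let the data point of Ref. [1] arrive one letter at a time and ask how the cost depends on the labeling. We first derive an error bound that involves many data points at once [Eqs. (5) and (6)]. Our main result is that the nonconstant labelings computed by finite automata fall into exactly five cost classes, with matching upper and lower bounds in both the word length and the error [Eq. (7) and Table I]. Classifications of this kind are known for communication complexity [9] and quantum query complexity [10]. The three cheapest thermodynamic classes turn out to be classical families of algebraic automata theory.

*Methods.—* A data point is a word $v=v_1\cdots v_{|v|}$ over a finite alphabet, and its true label is $L(v)\in\{0,1\}$. A classifier consists of a finite state space $\mathfrak B$, an initial distribution common to all words, a mapping function $T:\mathfrak B\to\{0,1\}$, and a time-independent rate matrix $W^{[a]}$ for each letter $a$. We assume local detailed balance, so $W^{[a]}_{\nu\mu}>0$ if and only if $W^{[a]}_{\mu\nu}>0$ for $\mu\ne\nu$. Nonconservative forces are allowed.

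The letter $v_i$ is presented during the time slot $i-1\le t<i$, in which the distribution of the state $z(t)$ obeys

$$
\frac{d}{dt}P(\nu;t)=\sum_\mu W^{[v_i]}_{\nu\mu}P(\mu;t). \tag{1}
$$

The entropy production in this slot is

$$
\Sigma^{[v]}_i=\int_{i-1}^{i}\sum_{\mu\ne\nu}W^{[v_i]}_{\nu\mu}P(\mu;t)\ln\frac{W^{[v_i]}_{\nu\mu}P(\mu;t)}{W^{[v_i]}_{\mu\nu}P(\nu;t)}\,dt, \tag{2}
$$

and the total is $\Sigma^{[v]}=\sum_i\Sigma_i^{[v]}$. The prediction is $T(z(|v|))$. Let $P^{\rm wst}_{\rm err}$ be the largest misclassification probability among words of length at most $n$. The cost of the labeling is

$$
\Sigma^*(n,\epsilon)=\inf_{P^{\rm wst}_{\rm err}\le\epsilon}\ \max_{|v|\le n}\Sigma^{[v]}. \tag{3}
$$

The infimum runs over all classifiers, whose rates and number of states may depend on $n$ and $\epsilon$.

We need a few notions from automata theory. Write $x\sim x'$ if $L(xy)=L(x'y)$ for all words $y$. The classes of $\sim$ are the states of the minimal automaton, which we call *logical states*. The labeling is *regular* if there are finitely many of them. Write $u\equiv u'$ if $L(xuy)=L(xu'y)$ for all $x$ and $y$. A *monomial* is a set of words of the form

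$$
B_0^*a_1B_1^*\cdots a_rB_r^*, \tag{4}
$$

where the $a_i$ are letters and $B_i^*$ consists of all words over a possibly empty subset $B_i$ of the alphabet.

We use five nested families of labelings, $\mathcal C_1\subset\cdots\subset\mathcal C_5$.

- $\mathcal C_1$: The label depends only on which words from a fixed finite list occur as subsequences. These are the piecewise testable labelings [11].
- $\mathcal C_2$: The minimal automaton is finite and has no cycles except self-loops [12].
- $\mathcal C_3$: Both $L^{-1}(0)$ and $L^{-1}(1)$ are finite unions of monomials. This family is known as DA [13–15].
- $\mathcal C_4$: The labeling is regular, and there is a $j\ge1$ such that $a^j\equiv a^{j+1}$ for every letter $a$.
- $\mathcal C_5$: The labeling is regular.

*Results.—* We begin with an arbitrary labeling. Call a position of $v$ *sensitive* if deleting that letter changes the label. Suppose that $|v|\le n$, that $v$ has $k\ge1$ sensitive positions, and that $P^{\rm wst}_{\rm err}\le\epsilon$. For every positive integer $R$ with $\alpha=1-2\epsilon-2/R>0$, we obtain

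$$
\Sigma^{[v]}\ge k\left[\alpha\ln\frac{4\alpha k}{R^2}-\ln(R+1)\right]. \tag{5}
$$

Choosing $R=\lceil\ln k\rceil$ gives

$$
P^{\rm wst}_{\rm err}\ge\frac12\left[1-\frac{\Sigma^{[v]}}{k\ln k}\right]-O\!\left(\frac{\ln\ln k}{\ln k}\right), \tag{6}
$$

with an absolute constant in the last term. All proofs are given in the End Matter.

Equation (6) shows that a classifier that spends a fixed amount per sensitive letter has a worst-case error approaching that of a coin toss. The bound is asymptotically tight. For each fixed $0<\epsilon<1/2$, there are labelings, words with $k$ sensitive positions, and classifiers with error at most $\epsilon+o(1)$ and entropy production at most $(1-2\epsilon+o(1))k\ln k$.

We now state the main result. Let $L$ be regular and nonconstant, and let $\mathcal C_l$ be the smallest of the five families containing it. There are positive constants $c$, $C$, and $n_0$, depending only on $L$, such that

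$$
c\,\Phi_l(n,\epsilon)\le\Sigma^*(n,\epsilon)\le C\,\Phi_l(n,\epsilon) \tag{7}
$$

for all $n\ge n_0$ and $0<\epsilon\le1/3$. The functions $\Phi_l$ are listed in Table I.

**TABLE I.** The five cost laws, with examples over the alphabet $\{a,b\}$.

| Smallest family | Example | Cost $\Phi_l(n,\epsilon)$ |
|---|---|---|
| $\mathcal C_1$ | contains the adjacent pair $ab$ | $\ln(1/\epsilon)$ |
| $\mathcal C_2$ | begins with $a$ | $\ln(n/\epsilon)$ |
| $\mathcal C_3$ | ends with $a$ | $n\ln(1/\epsilon)$ |
| $\mathcal C_4$ | contains the adjacent pair $aa$ | $n\ln(n/\epsilon)$ |
| $\mathcal C_5$ | contains an even number of $a$'s | $n^2\ln(1/\epsilon)$ |

Each law has its own physical origin. In the first class, the classifier relaxes once, and backward fluctuations do no lasting harm. In the second, it must prevent an early decision from being reopened during $n$ slots. In the third, it may have to revise its answer at every letter, but only a bounded number of letters matter in the end. In the fourth, errors from an extensive number of slots accumulate. In the fifth, the classifier must count the letters in a long constant stretch by timing it.

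The upper bounds need only simple dynamics. In our constructions for Eq. (7), all letters share one equilibrium distribution, and the input merely opens and closes transitions. Four of the five laws are attained by a reversibly growing polymer that records the input, in the spirit of Bennett's Brownian machines [16] and molecular ticker tapes [17]. This recorder also gives $\Sigma^*(n,\epsilon)=O(n^2\ln(1/\epsilon))$ for every labeling, regular or not.

So far, the classification has assumed regularity. Low dissipation in fact forces it. For an arbitrary labeling and fixed $0<\epsilon\le1/3$, the following equivalences hold as $n\to\infty$:

$$
\Sigma^*(n,\epsilon)=O(1)\iff L\in\mathcal C_1, \tag{8}
$$

$$
\Sigma^*(n,\epsilon)=o(n)\iff L\in\mathcal C_2, \tag{9}
$$

$$
\inf_{P^{\rm wst}_{\rm err}\le\epsilon}\ \max_{|v|\le n}\max_i\Sigma_i^{[v]}=O(1)\iff L\in\mathcal C_3. \tag{10}
$$

Equation (10) identifies the patterns that can be recognized with bounded dissipation in every slot.

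*Discussion.—* It is known that one reliable change of state costs of order $\ln(1/\epsilon)$ under constant or time-symmetric driving [18–20]. Summing this cost over slots gives at most order $n\ln(1/\epsilon)$. The quadratic law reflects the known cost of a precise autonomous clock [21], and its proof uses a finite-difference version of the temporal Fisher information bound [1,22]. The two factors of $\ln n$ require a further argument, because a classifier might use hidden states to correct its errors. We exclude this possibility by following the conditional probability of the final output. This probability is a bounded martingale, so all slots share a fixed budget of variance, and a sensitive slot with little dissipation must use a definite part of it.

The absence of an external clock matters. Parity has zero cost in the clocked setting of Ref. [6], whereas it belongs to the most expensive class here. As in Ref. [1], we do not count the cost of generating the input, preparing the initial state, or evaluating $T$. Our lower bounds hold for any number of states, while the recorder can use exponentially many.

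*Conclusion.—* We have determined, up to constant factors, the entropy production required by Markov classifiers without an external clock to recognize each regular labeling. Very similar patterns can have very different costs: at fixed error, detecting $ab$ in a binary signal has bounded cost, whereas detecting $aa$ costs order $n\ln n$. It remains open whether a total cost of $O(n)$ already forces regularity, and which classes arise when dynamical activity replaces entropy production.

## End Matter

*Appendix A: Inequalities for the entropy production.—* Let $G_w$ be the propagator for a word $w$, and let $\Sigma(p,w)$ be the entropy production when $w$ is read starting from the distribution $p$. We write $H$ for the Shannon entropy and $D$ for the Kullback–Leibler divergence.

First, if $w$ is a palindrome, such as a single letter, then

$$
D(p\|G_wp)\le\Sigma(p,w). \tag{A1}
$$

We recall the argument of Refs. [18,19]. The entropy produced during the first half of $w$ is the divergence between the forward path measure and the time reversal of a second path measure. The latter starts from the distribution at time $|w|/2$ and uses the reversed first half of the protocol. For a palindrome, this is the second half, so the second process ends in $G_wp$. Retaining only the state at time zero gives Eq. (A1) by data processing.

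Second, partition $\mathfrak B$ into at most $J$ cells. Let $\lambda_j$ be their probabilities under $p$, and let $p_j$ be the conditional distributions, omitting cells of probability zero. Then

$$
\sum_j\lambda_j\Sigma(p_j,w)\le\Sigma(p,w)+\ln J. \tag{A2}
$$

Indeed, $\Sigma(p,w)$ equals $H(G_wp)-H(p)$ plus a heat term linear in $p$, as in Ref. [23]. Equation (A2) follows from $H(p)-\sum_j\lambda_jH(p_j)\le\ln J$ and $\sum_j\lambda_jH(G_wp_j)\le H(G_wp)$.

Third, for a letter $a$ and an integer $m\ge1$,

$$
m(m+1)\,D(G_a^mp\,\|\,G_a^{m+1}p)\le\Sigma(p,a^m). \tag{A3}
$$

We rescale the currents, as in proofs of the thermodynamic uncertainty relation [24]. Put $\lambda=m/(m+1)$ and $p_t=e^{tW^{[a]}}p$. On each edge, let $f\ge f'$ be the two one-way fluxes of $p_{\lambda t}$. Lower the rate belonging to $f$ so that this flux becomes $\tilde f=f-(1-\lambda)(f-f')$. All currents are multiplied by $\lambda$, so $p_{\lambda t}$ solves the modified master equation. The edge contributes to the divergence of the modified path measure from the original one at the rate

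$$
\tilde f\ln\frac{\tilde f}{f}-\tilde f+f\le\frac{(f-\tilde f)^2}{f}\le(1-\lambda)^2(f-f')\ln\frac f{f'}.
$$

Summing over edges and integrating over $0\le t\le m+1$ gives at most $(1-\lambda)^2\Sigma(p,a^m)/\lambda$. Data processing at the final time proves Eq. (A3).

Finally, suppose that $L(xy)\ne L(xay)$ and that both words are classified with error at most $\epsilon\le1/3$. Reading $y$ and applying $T$ then distinguishes the distributions after $x$ and after $xa$. Their divergence is therefore at least

$$
\kappa_\epsilon=(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}\ge\frac15\ln\frac1\epsilon. \tag{A4}
$$

By Eq. (A1), the slot in which $a$ follows $x$ produces entropy at least $\kappa_\epsilon$.

*Appendix B: Derivation of the bound for sensitive positions.—* Fix a letter $a$ and a function $h:\mathfrak B\to[0,1]$. Define

$$
g(\mu)=\sum_\nu h(\nu)(G_a)_{\nu\mu},\qquad
V(p)=\sum_{\mu,\nu}p(\mu)(G_a)_{\nu\mu}[h(\nu)-g(\mu)]^2 .
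$$

We claim that if $|\mathbb E_p[h-g]|\ge\gamma$ and $\alpha=\gamma-2/R>0$, then

$$
V(p)\ge\frac{\alpha}{R^2}\exp\left[-\frac{\Sigma(p,a)+\ln(R+1)}{\alpha}\right]. \tag{A5}
$$

Replacing $h$ by $1-h$ if necessary, assume $\mathbb E_p[h-g]\ge\gamma$. The set $A=\{h-g\ge2/R\}$ then has probability $\beta\ge\alpha$. Split $A$ into cells $A_1,\dots,A_R$, on each of which $h$ varies by at most $1/R$. Together with the complement of $A$, they partition $\mathfrak B$.

Let $\rho_j=(G_ap_j)(A_j)$ be the probability of ending in $A_j$ after starting there. Equation (A1) gives $\ln(1/\rho_j)\le\Sigma(p_j,a)$. Equation (A2) and Jensen's inequality then yield

$$
\sum_{j=1}^R\lambda_j\rho_j\ge\beta\exp\left[-\frac{\Sigma(p,a)+\ln(R+1)}{\beta}\right].
$$

The right-hand side increases with $\beta$. Moreover, $h(\nu)-g(\mu)\ge1/R$ whenever $\mu$ and $\nu$ lie in the same cell $A_j$. This proves Eq. (A5).

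Now fix a word $v$, and let $h_i(\mu)$ be the probability of output $1$ when $v_{i+1}\cdots v_{|v|}$ is read starting from $\mu$. The sequence $h_i(z(i))$ is a martingale with values in $[0,1]$. Its increments are orthogonal, so

$$
\sum_iV_i\le\frac14,\qquad V_i=\mathbb E\bigl[(h_i(z(i))-h_{i-1}(z(i-1)))^2\bigr]. \tag{A6}
$$

Here $V_i=V(p)$ with $a=v_i$, $h=h_i$, $g=h_{i-1}$, and $p$ the distribution at time $i-1$. The probability of output $1$ is $\mathbb E_p[g]$ for $v$, and it is $\mathbb E_p[h]$ for $v$ with its $i$th letter deleted. At a sensitive position, Eq. (A5) therefore applies with $\gamma=1-2\epsilon$. Hence

$$
\sum_{i\ \rm sensitive}e^{-\Sigma_i^{[v]}/\alpha}\le\frac{R^2(R+1)^{1/\alpha}}{4\alpha}. \tag{A7}
$$

By Jensen's inequality, the left-hand side is at least $k\,e^{-\Sigma^{[v]}/(k\alpha)}$, which gives Eq. (5). For Eq. (6), take $\epsilon=P^{\rm wst}_{\rm err}$ and $R=\lceil\ln k\rceil$. If $\alpha\le0$ for this choice, then $\epsilon\ge1/2-1/R$, and Eq. (6) holds directly.

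*Appendix C: Derivation of the five lower bounds.—* For regular $L$, choose an integer $\omega\ge1$ such that $u^{2\omega}\equiv u^\omega$ for all words $u$. We use two known characterizations. A labeling in $\mathcal C_2$ belongs to $\mathcal C_1$ if and only if [11,12]

$$
u_2(u_1u_2)^\omega\equiv(u_1u_2)^\omega \tag{A8}
$$

for all words $u_1,u_2$. A regular labeling belongs to $\mathcal C_3$ if and only if [13–15]

$$
(u_1u_2u_3)^\omega u_2(u_1u_2u_3)^\omega\equiv(u_1u_2u_3)^\omega \tag{A9}
$$

for all words $u_1,u_2,u_3$. Since $\sim$ and $\equiv$ have finitely many classes, inequivalent words are separated by suffixes or two-sided contexts of bounded length. Throughout this appendix, $L$ is regular, $\epsilon\le1/3$, and $n$ is sufficiently large.

**Nonconstant $L$.** Some $x$ and $a$ satisfy $L(x)\ne L(xa)$. Thus $\Sigma^*\ge\kappa_\epsilon$.

**$L\in\mathcal C_2\setminus\mathcal C_1$.** Take $u=(u_1u_2)^\omega$ for which Eq. (A8) fails. Then $uu\equiv u$, and some letter $b$ of $u$ satisfies $bu\not\equiv u$. For every $x$, reading $u$ after $xu$ is a closed walk in the minimal automaton, and so it consists of self-loops. Therefore $uc\equiv u$ for every letter $c$ of $u$.

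Let $U$ be $u$ followed by its mirror image. It is a palindrome, and $UU\equiv Ub\equiv U\not\equiv bU$. Choose $x$ and $y$ with $L(xUy)\ne L(xbUy)$. Consider

$$
v=xU(bU)^my,
$$

with $m$ as large as $|v|\le n$ permits. Suppose that all words of length at most $n$ cost at most $S$. Let $p$ be the distribution after $x$, and let $q_i$ be the distribution after $xU(bU)^i$, for $0\le i<m$. Since $U(bU)^i$ is a palindrome, Eq. (A1) gives $D(p\|q_i)\le S$.

The next letter of $v$ is $b$, followed by $y_i=U(bU)^{m-i-1}y$. Let $h$ be the probability of output $1$ under the suffix $y_i$, and define $g$ and $V$ using the letter $b$. The words $xy_i$ and $xby_i$ have different labels, so $|\mathbb E_p[h-g]|\ge1/3$.

We transfer this information from $p$ to $q_i$. Put

$$
\Omega=\{\mu:p(\mu)\le e^{12(S+1)}q_i(\mu)\}.
$$

The negative terms in $D(p\|q_i)$ sum to at least $-1$, so Markov's inequality gives $p(\Omega)\ge11/12$. Let $\tilde p$ be $p$ conditioned on $\Omega$. Then

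$$
|\mathbb E_{\tilde p}[h-g]|\ge\frac14,\qquad
\Sigma(\tilde p,b)\le2(S+1),\qquad
q_i\ge\frac{11}{12}e^{-12(S+1)}\tilde p .
$$

The middle inequality follows from Eq. (A2) and $\Sigma^{[xb]}\le S$. Apply Eq. (A5) to $\tilde p$ with $R=16$ and $\alpha=1/8$. Since $V$ is linear with nonnegative coefficients, $V(q_i)\ge c_0e^{-28S}$ for an absolute constant $c_0>0$.

Each $V(q_i)$ is a distinct term of Eq. (A6) for $v$. Hence $S\ge(\ln m)/28-O(1)$. Together with $S\ge\kappa_\epsilon$, this gives order $\ln(n/\epsilon)$.

**$L\notin\mathcal C_2$.** The minimal automaton has a cycle in which every letter changes the logical state. Traversing it repeatedly, while leaving room for a separating suffix, gives a word with order $n$ slots to which Eq. (A4) applies. This gives order $n\ln(1/\epsilon)$.

**$L\notin\mathcal C_3$.** Take $u=(u_1u_2u_3)^\omega$ for which Eq. (A9) fails. Starting from $uuu$, delete letters of the middle copy one at a time until $uu_2u$ remains. Let $U\to U^-$ be the first deletion that changes the class under $\equiv$. Then $U\equiv u\not\equiv U^-$. Since $U^-$ begins and ends with $u$, we have $U^iU^-U^{i'}\equiv U^-$ for all $i,i'\ge0$.

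Choose $x$ and $y$ with $L(xUy)\ne L(xU^-y)$. The word $xU^my$ has at least $m$ sensitive positions. Equation (5), applied with error $1/3$ and $R=12$, gives order $n\ln n$. Together with the preceding case, this gives order $n\ln(n/\epsilon)$.

**$L\notin\mathcal C_4$.** Some letter satisfies $a^m\not\equiv a^{m+1}$ for every $m$. We can therefore choose $m=n-O(1)$ and contexts such that $xa^my$ and $xa^{m+1}y$ have different labels and length at most $n$. Equations (A3) and (A4) give $\Sigma^*\ge m(m+1)\kappa_\epsilon$.

*Appendix D: A biased random walk.—* Let $K$ be a positive even integer. Let $Y_t$ start at zero and jump up at rate $2K$ and down at rate $K$. For $|\theta|\le1$, we have $\ln\mathbb E\,e^{\theta(Y_t-Kt)}\le3Kt\theta^2$. In addition, $2^{-Y_t}$ is a martingale. Doob's inequality gives

$$
\Pr\Bigl[\max_{s\le t}\pm(Y_s-Ks)\ge y\Bigr]\le e^{-y^2/(12Kt)},\qquad
\Pr\Bigl[\inf_sY_s\le-y\Bigr]\le2^{-y}, \tag{A10}
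$$

where the first bound holds for either sign and $0\le y\le6Kt$.

Let $X_t$ follow the jumps of $Y_t$, except those that would leave $\{0,\dots,N\}$, where $N=\infty$ is allowed. Considering the last suppressed jump in each direction shows that

$$
\min\Bigl\{Y_t,\ N+\min_{s\le t}(Y_t-Y_s)\Bigr\}\le X_t\le Y_t-\min_{s\le t}Y_s. \tag{A11}
$$

Write $\langle\ell\rangle=\lfloor\ell/K+1/2\rfloor$. For integers $t,j\ge1$, with $N\ge jK$ and $m=\min(t,j)$, we have

$$
\Pr\bigl[\min(\langle X_t\rangle,j)\ne m\bigr]\le4e^{-K/(192m)}. \tag{A12}
$$

There are two ways to fail. The first is $X_t<(m-1/2)K$. By Eq. (A11), this requires $Y_t<(m-1/2)K$ or $\min_s(Y_t-Y_s)<-K/2$. These events have probabilities at most $e^{-K/(48m)}$ and $2^{-K/2}$. Here we used $(t-m+1/2)^2/t\ge1/(4m)$ and time reversal of the increments.

The second is $t<j$ and $X_t\ge(t+1/2)K$. This requires $Y_t\ge Kt+K/4$ or $\min_sY_s\le-K/4$, with probabilities at most $e^{-K/(192m)}$ and $2^{-K/4}$. Adding the four terms proves Eq. (A12).

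*Appendix E: Subsequence detector.—* A *run* of a word is a maximal block of equal letters. We construct a detector for a fixed subsequence $w$ with runs $c_1^{m_1}\cdots c_r^{m_r}$.

The states form a chain of $r$ consecutive segments. Segment $i$ has $(m_i-1/2)K$ edges and is open only under the letter $c_i$. Forward rates are $2K$ and backward rates are $K$, except that the last edge of each segment has backward rate $e^{-K}$. The walker starts at the left end, and the output is $1$ only at the right end. All letters satisfy detailed balance with one distribution $\pi$. Thus, for every input,

$$
\Sigma^{[v]}=D(P(\cdot;0)\|\pi)-D(P(\cdot;|v|)\|\pi)\le\ln\frac1{\pi(z(0))}. \tag{A13}
$$

For this chain, the last expression is $O(K)$.

On input $w$, a walker starting run $i$ at the left end of segment $i$ reaches the right end of that segment except with probability $e^{-K/(48m_i)}$. It leaves again during the run with probability at most $m_ie^{-K}$. The error on $w$ is therefore exponentially small in $K$.

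Inserting letters cannot lower the probability of output $1$. This is the censoring argument of Peres and Winkler [25], which is short in our setting. Two walkers can be coupled so that they never cross, so the backward evolution preserves monotone functions. By detailed balance, $P(\mu;t)/\pi(\mu)$ evolves under that same operator, and it therefore remains nonincreasing along the chain. Consequently, every current points to the right. The probability of output $1$ under any suffix is nondecreasing in the starting position, so an extra slot cannot decrease its mean. This handles all inputs containing $w$.

Now consider an input that does not contain $w$. For each segment, consider the interval between the first arrivals at its two ends. Suppose that, for every $i$, the letter $c_i$ is present for a time exceeding $m_i-1$ in this interval. Then the interval meets at least $m_i$ slots carrying $c_i$. Since adjacent segments use different letters, these slots are distinct and ordered, and they form the subsequence $w$, a contradiction.

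Thus output $1$ requires some segment to be crossed within an exposure time $m_i-1$ to its letter. This is impossible if $m_i=1$. Otherwise, until the crossing, the height above the left end of the segment is dominated by $X_t$ with $N=\infty$, run for the exposure time. Equations (A10) and (A11) bound the crossing probability by $e^{-K/(192m_i)}+2^{-K/4}$.

For $L\in\mathcal C_1$, run one independent detector for each word in the defining list. Their entropy productions add, and $K=O(\ln(1/\epsilon))$ suffices. This proves the first upper bound in Eq. (7).

A simpler chain proves the tightness of Eq. (6). Let $w=abab\cdots$ have $k$ letters, and let $L(v)=1$ exactly when $w$ is a subsequence of $v$. All positions of $w$ are sensitive. Use $k$ edges, the $i$th open only under $w_i$, with forward rate $k$ and backward rate $1/\ln k$. On input $w$, each slot fails to advance the walker with probability at most $e^{-k}+1/(k\ln k)$. By censoring, the error is $o(1)$ on every input containing $w$, and other inputs cannot reach the right end. Equation (A13) bounds the cost by $(1+o(1))k\ln k$. Finally, start this chain with probability $1-2\epsilon$, and put probability $\epsilon$ on each of two isolated states with outputs $0$ and $1$. The error is at most $\epsilon+o(1)$, and the cost is multiplied by $1-2\epsilon$.

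*Appendix F: Recorder.—* The states of the recorder are words, which we call *tapes*, and it starts from the empty tape. Under the letter $a$, the transition $z\to za$ has rate $2K$ and its reverse has rate $K$, whenever both tapes belong to $\mathfrak B$. The common equilibrium is $\pi(z)\propto2^{|z|}$. Replace every run $c^\ell$ of $z$ by $c^{\langle\ell\rangle}$ to obtain $\hat z$, and set $T(z)=L(\hat z)$.

Let $\Delta$ be the change of tape length in one slot. The old tape and $\Delta$ determine the new tape, and $\mathbb E|\Delta|\le3K$. Comparison with the distribution $2^{-|\Delta|}/3$ on the integers gives $H(\Delta)\le\ln3+(\ln2)\mathbb E|\Delta|$. Therefore

$$
\Sigma_i^{[v]}\le(\ln2)\mathbb E\Delta+H(\Delta)\le6K. \tag{A14}
$$

In the first three cases below, we initially allow all tapes. Cutting them off at a sufficiently large length makes $\mathfrak B$ finite and changes each error probability by at most $\epsilon/2$, because the number of jumps is dominated by a Poisson variable of mean $3Kn$.

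Write the runs of the input as $v=c_1^{t_1}\cdots c_r^{t_r}$. Drive the attempted additions and removals by one walk $Y$. Let $X^{(i)}$ be the final value of the walk of Appendix D with $N=\infty$, driven by the increments of $Y$ during run $i$. If the tape does not end in $c_i$ when this run begins, the run appends exactly $X^{(i)}$ letters. Define the event

$$
E_i=\bigl\{\min(\langle X^{(i)}\rangle,j)=\min(t_i,j)\bigr\}.
$$

If all $E_i$ occur, every $X^{(i)}$ is positive, and the final tape is $c_1^{X^{(1)}}\cdots c_r^{X^{(r)}}$.

**Arbitrary $L$.** Take $j=n+1$. If all $E_i$ occur, then $\hat z=v$. For $K\ge192n$, the function $t^{-1}e^{-K/(192t)}$ increases on $(0,n]$. Equation (A12) therefore bounds the error by

$$
4\sum_ie^{-K/(192t_i)}\le4e^{-K/(192n)}.
$$

Thus $K=O(n\ln(1/\epsilon))$ suffices, and Eq. (A14) gives the fifth upper bound.

**$L\in\mathcal C_4$.** Take $j$ from the definition of $\mathcal C_4$. If all $E_i$ occur, then $\hat z\equiv v$. The error is at most $4ne^{-K/(192j)}$, so $K=O(\ln(n/\epsilon))$ suffices.

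**$L\in\mathcal C_3$.** Take $j$ as in the preceding case. The word $v$ lies in one of finitely many monomials on which $L$ is constant. Mark the runs containing the distinguished letters in Eq. (4). Their number is at most a constant $r_0$. Changing an unmarked run to any length, including zero, keeps the word in the monomial. Subsequently changing a marked run while preserving $\min(t_i,j)$ does not affect the label. It therefore suffices to record the marked runs correctly.

Let $s_i$ be the time at which run $i$ ends, with $s_0=0$. Let $F_i$ be the event that $Y_t>Y_{s_i}$ for all $t\ge s_i+1$, and let $F_{-1}$ be the sure event. Equation (A10) gives

$$
\Pr[F_i^{\,c}]\le e^{-K/48}+2^{-K/2}.
$$

Increments of the tape length are at least the corresponding increments of $Y$. On $F_{i-2}$, the tape at the start of run $i$ therefore ends in $c_{i-1}$, or is empty if $i=1$. On $F_i$, any following run places a letter $c_{i+1}$ on top of the record of run $i$ by time $s_i+1$, and this letter is never removed afterward. On $F_{i-2}\cap E_i\cap F_i$, run $i$ thus leaves a separate run of length $X^{(i)}$ in the final tape.

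Assign each run of the final tape to the input run during which its first letter was last written. This assignment is strictly increasing, so $\hat z=c_1^{t'_1}\cdots c_r^{t'_r}$ with $t_i'\ge0$. If the three events hold for every marked run, then $\min(t'_i,j)=\min(t_i,j)$ for those runs, and the output is correct. The error is at most $8r_0e^{-K/(192j)}$. Hence $K=O(\ln(1/\epsilon))$ suffices, independently of $n$.

**$L\in\mathcal C_2$.** Call a word *active* if each of its letters changes the logical state. Active words have length at most some $Q\ge1$. Let $\mathrm{red}(x)$ be the active word obtained by erasing the letters of $x$ that follow self-loops, so that $\mathrm{red}(x)\sim x$.

We now restrict the tapes. Let $\mathfrak B$ be the smallest set containing the empty tape and satisfying the following rule. If $z\in\mathfrak B$ does not end in $c$, all runs of $z$ have length at least $K/2$, and $\hat zc^j$ is active, then $zc^\ell\in\mathfrak B$ for $1\le\ell\le jK$. Every tape has length at most $2KQ$, so Eq. (A13) bounds the total cost by $O(K)$.

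We show by induction over the runs of $\mathrm{red}(v)$ that the decoded tape follows the reduced input. Suppose that, when a run with letter $c$ begins, the tape $z$ decodes to the reduced input read so far and has only runs of length at least $K/2$. Then $z$ does not end in $c$. Let $j\le Q$ be maximal such that $\hat zc^j$ is active. Until the next run of $\mathrm{red}(v)$ begins, the reduced input after $t$ occurrences of $c$ is $\hat zc^{\min(t,j)}$.

During this period, the tape is $zc^{X_t}$ with $N=jK$, provided $\langle X_t\rangle=\min(t,j)$ after each such occurrence. Indeed, any intervening letter $b\ne c$ follows a self-loop, so it cannot be appended. It cannot be removed either, because the tape ends in $c$. The same proviso ensures $X_t\ge K/2$, which completes the induction step.

There is at most one condition per slot. By Eq. (A12), the error is at most $4ne^{-K/(192Q)}$, and $K=O(\ln(n/\epsilon))$ suffices. This completes the proof of Eq. (7).

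*Appendix G: Labelings not assumed regular.—* Let $y$ be a shortest suffix with $L(xy)\ne L(x'y)$. Deleting any letter of $y$ makes the labels equal, so that position is sensitive in one of the two words. Consequently,

$$
xy\ \text{or}\ x'y\ \text{has at least}\ |y|/2\ \text{sensitive positions}. \tag{A15}
$$

If $L\notin\mathcal C_2$, active words of every length $m$ exist. For each pair of consecutive prefixes of such a word, choose a shortest separating suffix, and let $\ell$ be the largest of their lengths. If $\ell\le m$, Eq. (A4) applies to all $m$ slots and gives $\Sigma^*(2m,\epsilon)\ge m\kappa_\epsilon$. If $\ell>m$, Eqs. (A15) and (A4) give $\Sigma^*(2\ell,\epsilon)\ge\ell\kappa_\epsilon/2$. Hence

$$
\limsup_{n\to\infty}\frac{\Sigma^*(n,\epsilon)}{n}\ge\frac{\kappa_\epsilon}{4}.
$$

Together with Eq. (7) and the zero cost of constant labelings, this proves Eqs. (8) and (9).

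Finally, suppose that the entropy production per slot can be bounded independently of $n$. Equation (A7) then bounds the number of sensitive positions of every word by a constant $k_0$. By Eq. (A15), distinct logical states are separated by suffixes of length at most $2k_0$. There are finitely many such suffixes, so $L$ is regular. Appendix C shows that a regular labeling outside $\mathcal C_3$ has words with arbitrarily many sensitive positions. Thus $L\in\mathcal C_3$. The converse follows from Eq. (A14) with $K$ independent of $n$, which proves Eq. (10).
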